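# EXACT INTEGRAL TESTS FOR THE CONDITIONING FUNCTIONS OF CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** For a lower semicontinuous convex function with a unique minimizer, let $R(t)$ be the largest distance from the minimizer to a $t$-optimal point. This is the inverse of the radial regularization of Attouch and Wets. It is shown that, for any norm and almost every $t$, the oscillation $\omega(h)$ of the slopes of $R$ on $[t-h,t+h]$ satisfies $\int_0(\omega/h)^{3/2}dh<\infty$ in two variables and $\int_0\omega^2\log(1/h)\,dh/h<\infty$ in three. For the euclidean norm both tests are exact, and in four variables $R$ can be nowhere strictly differentiable.

## 1. INTRODUCTION

Attouch and Wets [1] measure the conditioning of a minimization problem by a function. If $f$ is minimized at $0$ and $f(0)=0$, this function is the *radial regularization* $\varphi_f(r)=\inf\{f(x):\|x\|=r\}$. The sensitivity of the solution is governed by its generalized inverse
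$$R_f(t)=\sup\{\|x\|: f(x)\le t\}.$$
For convex $f$ they show, following Zolezzi [11], that $\varphi_f(r)/r$ is nondecreasing. They point out that $\varphi_f$ may fail to be convex, and ask in general terms what it inherits from $f$. We ask whether it keeps any of the *smoothness* of a convex function, and whether the number of variables matters.

The closest earlier results known to us are of Morse–Sard type. Ferry [3] proved that almost all level sets of a distance function on $\mathbb R^n$ are manifolds when $n\le3$, and that this fails for $n\ge4$. Fu [4] sharpened his theorem. Rataj and Zajíček [8] extended these results by means of the Morse–Sard theorem for differences of convex functions, for which see Pavlica and Zajíček [7]. These papers bound the size of a set of critical values, whereas we are concerned with rates of differentiability. Yomdin [10] found dimensional restrictions on suprema of smooth families. Such suprema are semiconvex, and $R_f$ in general is not.

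Put
$$\Phi_2(b,h)=(b/h)^{3/2},\qquad \Phi_3(b,h)=b^2\,\frac{\log(1/h)}{h}.$$
Theorem 4.1 states that for convex $f$ on a normed space of dimension $n=2$ or $3$, the oscillation $\omega(h)$ of the slopes of $R_f$ around almost every point satisfies
$$\int_0\Phi_n(\omega(h),h)\,dh<\infty. \tag{1.1}$$
Constraints are allowed, and no smoothness of $f$ or of the norm is assumed. In the plane this gives a first order expansion with remainder $o(|h|^{4/3})$ almost everywhere. Theorem 5.1 shows that ***the test (1.1) is exact*** for the euclidean norm: every nondecreasing $\omega$ that passes it is a lower bound for the oscillation of some $R_f$, on a set of positive measure. In four euclidean variables, the monotonicity found in [1] is the only local restriction (Theorem 5.2). Section 6 examines whether it is the only global one.

## 2. THE MODULUS OF STABILITY

Let $X$ be a real normed space. Euclidean norms and Lebesgue measure are both denoted by $|\cdot|$.

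DEFINITION 2.1 *The class $\mathcal F(X)$ consists of the lower semicontinuous convex functions $f:X\to[0,\infty]$ with $f(0)=0$, $0<R_f(t)<\infty$ for $t>0$, and $R_f(0+)=0$. A* profile *is a nondecreasing function $R:(0,\infty)\to(0,\infty)$ such that $R(0+)=0$ and $R(t)/t$ is nonincreasing.*

In finite dimensions the conditions on $R_f$ say that $0$ is the only minimizer, but not the only point of the domain.

The function $R_f$ is the exact modulus of stability under uniform perturbations. Indeed, if $f-t/2\le g\le f+t/2$, all minimizers of $g$ lie in $\{f\le t\}$, and for $g=\max(f,t)-t/2$ they fill this set.

Since $f(\lambda x)\le\lambda f(x)$ for $\lambda\in[0,1]$, each $R_f$ is a profile. The slopes of a profile satisfy
$$0\le\sigma(s,t):=\frac{R(t)-R(s)}{t-s}\le\frac{R(s)}s\qquad(s<t). \tag{2.1}$$

DEFINITION 2.2 *For a compact interval $J\subset(0,\infty)$, let $I(J)$ be the closure of $\{\sigma(s,t):s<t \text{ in } J\}$, and let $\beta(J)$ be the length of this interval. Put $\operatorname{osc}_R(t,h)=\beta([t-h,t+h])$.*

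Thus $R$ is strictly differentiable at $t$ exactly when $\operatorname{osc}_R(t,0+)=0$.

PROPOSITION 2.3 *Let $R$ be a profile and $\emptyset\ne T\subset(0,\infty)$. Let $x_t=R(t)u_t$, with $\|u_t\|=1$, satisfy*
$$\|(1-\lambda)x_s+\lambda x_t\|\le R((1-\lambda)s+\lambda t)\qquad(s,t\in T,\ 0\le\lambda\le1). \tag{2.2}$$
*Then $R=R_f$ on $T$ for some $f\in\mathcal F(X)$. If the slopes of $R$ are bounded below by a positive constant, $f$ can be taken finite valued.*

PROOF With $x_0=0$ and $R(0)=0$, (2.2) extends to $T\cup\{0\}$. Let $(x,\tau)$ be a convex combination of finitely many points $(x_t,t)$, and let $v$ be a functional of norm one. Maximize $v$ over the convex combinations of these points that have last coordinate $\tau$. This linear program has two equality constraints, so it has a solution with at most two nonzero weights. By (2.2), $\langle v,x\rangle\le R(\tau)$.

The closed convex hull of the half-lines $\{x_t\}\times[t,\infty)$, $t\in T\cup\{0\}$, therefore lies in $\{(x,\tau):\tau\ge 0,\ \|x\|\le R(\tau)\}$. It is the epigraph of the required $f$.

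If $R^{-1}$ is $L$-Lipschitz, the epigraphical sum of $f$ and $L\|\cdot\|$ is finite and lies between $R^{-1}(\|\cdot\|)$ and $f$. It therefore has the same modulus on $T$. □

COROLLARY 2.4 *In a euclidean space, (2.2) holds provided that for $s<t$ in $T$ and all $\tau\in(s,t)$,*
$$|u_s-u_t|^2\ge\frac{2(t-s)}{R(s)}\big(\sigma(\tau,t)-\sigma(s,\tau)\big). \tag{2.3}$$

PROOF Let $\tau=(1-\lambda)s+\lambda t$ and $\bar R=(1-\lambda)R(s)+\lambda R(t)$. Then
$$|(1-\lambda)x_s+\lambda x_t|^2=\bar R^2-\lambda(1-\lambda)R(s)R(t)|u_s-u_t|^2,$$
$$\bar R-R(\tau)=\lambda(1-\lambda)(t-s)\big(\sigma(\tau,t)-\sigma(s,\tau)\big).$$
It remains to note that $\bar R+R(\tau)\le2R(t)$. □

## 3. PEAKS AND A PACKING INEQUALITY

For $m\in\mathbb R$, let $F_m(t)=R_f(t)-mt$. A *peak* of $F_m$ is a local maximizer, not necessarily strict. For $s\le t$ put
$$\rho_m(s,t)=\rho_m(t,s)=F_m(s)+F_m(t)-2\min_{[s,t]}F_m .$$
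This is a pseudo-metric, namely that of the tree coded by $F_m$; see Le Gall [5].

PROPOSITION 3.1 *Let $\dim X=d+1\ge 2$ and $f\in\mathcal F(X)$, and let $J_0\subset(0,\infty)$ be a compact interval. There is a bounded map $w:J_0\to\mathbb R^d$ such that, for every $m$ and all peaks $s,t\in J_0$ of $F_m$,*
$$\rho_m(s,t)\le|w_s-w_t|^2 .$$

PROOF Choose $x_t=R_f(t)u_t$ with $\|u_t\|=1$ and $f(x_t)\le t$. Fix a euclidean structure on $X$, and let $\nu_t$ be a euclidean unit outer normal to the unit ball of $X$ at $u_t$. The functional $v_t=\nu_t/\langle\nu_t,u_t\rangle$ has dual norm one, and its denominator is bounded away from zero.

As in Minty's parametrization [6], put $z_t=u_t+\nu_t$. Since $\langle\nu_t,u_t-u_s\rangle\ge0$,
$$R_f(t)\big(1-\langle v_s,u_t\rangle\big)\le C\langle\nu_s-\nu_t,u_s-u_t\rangle\le C|z_s-z_t|^2=:\delta .$$
For $\tau=(1-\lambda)s+\lambda t$, convexity gives $R_f(\tau)\ge\langle v_s,(1-\lambda)x_s+\lambda x_t\rangle$. Hence
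$$F_m(\tau)-F_m(s)\ge\lambda\big(F_m(t)-F_m(s)-\delta\big). \tag{3.1}$$
If $s$ is a peak, small values of $\lambda$ give $F_m(t)-F_m(s)\le\delta$. If $t$ is also a peak, then $|F_m(t)-F_m(s)|\le\delta$. Now (3.1) and its symmetric version give $F_m(\tau)\ge\max(F_m(s),F_m(t))-2\delta$. Thus $\rho_m(s,t)\le4\delta$.

The points $z_t$ lie on the boundary of a convex body, the sum of the two unit balls. Partition this boundary into finitely many Lipschitz graphs over bounded subsets of $\mathbb R^d$. Project each piece, translate the images apart, and dilate. This produces $w$. □

The next lemma compares all scales at once. For $d=1$ it is close to the bounds on total persistence in [2].

LEMMA 3.2 *Let $(Y,\rho)$ be a finite pseudo-metric space, let $d\in\{1,2\}$, and let $w:Y\to\mathbb R^d$ satisfy $\rho(y,y')\le|w_y-w_{y'}|^2$. Consider finitely many nonempty sets $Y_i\subset Y$ and numbers $a_i\in2^{\mathbb Z}$. Suppose that for each $i$, at most $K$ indices $j$ satisfy both $a_j=a_i$ and $\rho(Y_i,Y_j)<2a_i$, where $\rho$ denotes the least distance. Put*
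$$\chi_i(v)=\min_{y\in Y}\{\rho(y,Y_i)+4|v-w_y|^2\},\qquad \Omega_i=\{\chi_i<a_i\},\qquad V_i=|\{\chi_i<a_i/2\}| .$$
*Then*
$$\sum_i a_i^{1/2}V_i^{1-1/d}\le 56K\,\Big|\bigcup_i\Omega_i\Big| .$$

PROOF Let $D=D(v)$ be the distance from $v$ to $w(Y)$, attained at $w_{y_0}$. Clearly $\chi_i\ge4D^2$. Let $y$ realize $\chi_i(v)$, and put $r=|v-w_y|$. Comparison with $y_0$ gives
$$4r^2\le\rho(y,y_0)+4D^2\le(r+D)^2+4D^2 .$$
So $r\le5D/3$, and $|\nabla\chi_i|\le14D$ almost everywhere.

Apply the Gagliardo–Nirenberg inequality $\|g\|_{d/(d-1)}\le\|\nabla g\|_1$ to the compactly supported Lipschitz function $g=(a_i-\chi_i)_+$. We obtain
$$a_i^{1/2}V_i^{1-1/d}\le28\int_{\Omega_i}Da_i^{-1/2}.$$
The triangle inequality gives $\chi_i+\chi_j\ge\rho(Y_i,Y_j)$. Thus a point belongs to at most $K$ sets $\Omega_i$ with a given value of $a_i$, and this value must exceed $4D^2$. Summing a geometric series, $\sum_i\mathbf 1_{\Omega_i}Da_i^{-1/2}\le2K$. □

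In the applications below, $w$ and the $a_i$ are bounded, so all the $\Omega_i$ lie in a fixed ball.

## 4. REGULARITY RESULTS

REGULARITY THEOREM 4.1 *Let $X$ be a normed space of dimension $n\in\{2,3\}$, let $f\in\mathcal F(X)$, and let $J\subset(0,\infty)$ be a compact interval. For small $h_0>0$,*
$$\int_J\int_0^{h_0}\Phi_n\big(\operatorname{osc}_{R_f}(t,h),h\big)\,dh\,dt<\infty .$$

Write $R=R_f$, and fix a compact interval $J_0\subset(0,\infty)$ containing $J$ in its interior. We use finitely many generations of dyadic cells at a time. The constants $C$ depend neither on the number of generations nor on $m$, so monotone convergence removes this restriction.

PROOF FOR $n=2$ Fix $\theta\in[0,1]$. The *cells* are the intervals $\theta+2^{-k}[i,i+1]\subset J_0$ with $k\ge0$. For $a\in2^{\mathbb Z}$, let $\mathcal W_a$ be the set of cells with $8a\le\beta(W)|W|<16a$. The product $\beta(W)|W|$ at least doubles from a cell to its parent, so the cells of $\mathcal W_a$ do not overlap.

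Let $m_W$ be the slope of $R$ between the ends of $W$, and put
$$G_W=\{m\in\operatorname{int}I(W):|m-m_W|\ge\beta(W)/4\}.$$
Then $|G_W|\ge\beta(W)/2$. If $W\in\mathcal W_a$ and $m\in G_W$, then $F_m$ is not monotone on $W$, and its values at the ends differ by at least $2a$.

Fix $m$ and $a$. List these cells from left to right as $W_1,\dots,W_N$, where $N=N_a(m)$. The function $F_m$ rises somewhere in $W_{3i-2}$ and falls somewhere in $W_{3i-1}$. It therefore has a peak $p_i$ in their convex hull, for each $i\le N/3$.

Let $q_i$ maximize and $q_i'$ minimize $F_m$ on $[p_i,p_{i+1}]\supset W_{3i}$. Then $q_i$ is a peak, and $F_m(q_i)-F_m(q_i')\ge2a$. For at least half of the indices, $q_i'$ lies on the same side of $q_i$. For two such indices $i$ and $j$, one of $q_i',q_j'$ lies between $q_i$ and $q_j$, so $\rho_m(q_i,q_j)\ge2a$.

We have found at least $N_a(m)/6-1$ peaks at mutual distances at least $2a$. Apply Proposition 3.1 and Lemma 3.2 to these singletons, for all $a$ together, with $d=K=1$. Since the values of $a$ are bounded above,
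$$\sum_a a^{1/2}N_a(m)\le C .$$
Integration over $m\in I(J_0)$ gives $\sum_W\beta(W)^{3/2}|W|^{1/2}\le C$, uniformly in $\theta$. Averaging over $\theta$, we find for large $k_0$ that
$$\sum_{k\ge k_0}2^{k/2}\int_J\operatorname{osc}_R(t,2^{-k-1})^{3/2}dt\le C .$$
This is the assertion, since the oscillation is monotone in $h$. □

PROOF FOR $n=3$ The *cells* are now the half-open dyadic intervals that meet $J$ and have length at most $\ell_0$. For a cell $W$ with center $c$ and length $\ell$, let $\lambda W$ be the closed concentric interval of length $\lambda\ell$. Choose $\ell_0$ so that always $100W\subset J_0$. Put
$$\beta_W=\beta(3W),\qquad\sigma_W^-=\sigma(c-20\ell,c),\qquad\sigma_W^+=\sigma(c,c+20\ell).$$
Cells with $\beta_W=0$ are ignored. The others have *class* $j$ if $2^{-j-1}<\beta_W\le2^{-j}$. The classes are bounded below, and do not decrease on passing to subcells. Call $W$

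- *unsteady* if $\beta(100W)>2\beta_W$;
- *bent* if it is not unsteady and $\sigma_W^+-\sigma_W^->\beta_W/2$;
- *good* otherwise.

Let $N_j(t)$ be the number of cells of class $j$ that contain $t$. We shall prove
$$\sum_j4^{-j}\int N_j(t)^2dt\le C, \tag{4.1}$$
treating the three kinds of cells separately.

*Step 1: unsteady cells.* If $\hat W$ is the sixth ancestor of $W$, then $100W\subset3\hat W$. Hence only the six largest cells of class $j$ containing $t$ can be unsteady. Their contribution to (4.1) is bounded.

*Step 2: bent cells.* Let $e_W=\ell^{-1/2}(\mathbf 1_{[c,c+20\ell]}-\mathbf 1_{[c-20\ell,c]})$. If $\ell'\le\ell$, then $|\langle e_W,e_{W'}\rangle|\le40(\ell'/\ell)^{1/2}$, and this product vanishes unless the support of $e_{W'}$ contains a jump of $e_W$. The Gram matrix thus has bounded absolute row sums. By Schur's test,
$$\sum_W\langle g,e_W\rangle^2\le C\|g\|_2^2 .$$

Let $T$ be a bent cell of class $j$. Take $g=(R'-\mu)\mathbf 1_{100T}$ with $\mu\in I(100T)$, so that $|g|\le2^{1-j}$. For $W\subset T$ we have $\langle g,e_W\rangle=20\ell^{1/2}(\sigma_W^+-\sigma_W^-)$. Therefore, summing only over bent cells of class $j$,
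$$\sum_{W\subset T}|W|\le C|T| .$$
Applied to the maximal $T$, this gives $\sum_W|W|\le C$. Applied once more, it gives
$$\int\Big(\sum_W\mathbf 1_W\Big)^2\le2\sum_T\sum_{W\subset T}|W|\le C .$$
So the bent cells also make a bounded contribution to (4.1).

*Step 3: peaks attached to good cells.* For good $W$, let
$$G_W^-=\{m\in\operatorname{int}I(3W):m\le\sigma_W^--\beta_W/8\},$$
$$G_W^+=\{m\in\operatorname{int}I(3W):m\ge\sigma_W^++\beta_W/8\}.$$
Their union $G_W$ has measure at least $\beta_W/4$.

Fix $m$, write $F=F_m$, and let $\mathcal S$ be the family of good cells with $m\in G_W^-$. For $W\in\mathcal S$, put $\xi_W=c-20\ell$ and $H_W=[\xi_W,c+3\ell/2]$. We have $F(c)-F(\xi_W)\ge\frac52\beta_W\ell$, and $F$ is $\beta_W$-Lipschitz on $3W$. Hence
$$\min_{3W}F\ge F(\xi_W)+\beta_W\ell .$$
There are $s<s'$ in $3W$ with $F(s)>F(s')$. A maximizer $p_W$ of $F$ on $[\xi_W,s']$ is consequently a peak, and $F(p_W)\ge\min_{3W}F$.

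Let $Y_W=\{p_{W'}:W'\in\mathcal S,\ W'\subset W\}$. If $W'\subset W$, then $H_{W'}\subset H_W$ and $3W'\subset3W$. Thus
$$Y_W\subset H_W,\qquad F\ge F(\xi_W)+\beta_W\ell\ \text{ on }Y_W. \tag{4.2}$$
Define $a_W\in2^{\mathbb Z}$ by $2a_W\le\beta_W\ell<4a_W$, and suppose that $a_W=a_{W'}$.

If $H_W$ and $H_{W'}$ are disjoint, then (4.2), applied to the one on the right, gives $\rho_m(Y_W,Y_{W'})\ge2a_W$. If they meet and $\ell'\le\ell$, then $3W'\subset100W$. So $\beta_{W'}\le2\beta_W$, which forces $\ell'>\ell/4$. Each cell has only boundedly many partners of this second kind.

Lemma 3.2 therefore applies, with $d=2$ and $Y=\{p_W:W\in\mathcal S\}$, to $\mathcal S$ and to each of its subfamilies.

If $W'\subsetneq W$, then $a_{W'}\le a_W/2$ and $\chi_W\le\chi_{W'}$. Hence $\Omega_{W'}\subset\{\chi_W<a_W/2\}$. This last set also contains a disc of area $\pi a_W/8$, so $a_W\le CV_W$. With sums over $\mathcal S$, we conclude that
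$$\sum_{W'\subset W}(a_{W'}V_{W'})^{1/2}\le CV_W,\qquad\sum_W(a_WV_W)^{1/2}\le C. \tag{4.3}$$

*Step 4: summation over good cells.* Still summing over $\mathcal S$, put
$$S_W=\sum_{W'\subset W}\beta_{W'}^{1/2}\mathbf 1_{W'},\qquad S=\sum_W\beta_W^{1/2}\mathbf 1_W .$$
Cells are nested or disjoint, so the Cauchy–Schwarz inequality gives
$$\|S_W\|_2^2\le2\sum_{W'\subset W}\beta_{W'}^{1/2}\int S_{W'}\le4\sum_{W'\subset W}a_{W'}^{1/2}\|S_{W'}\|_2 .$$
Let $\Theta=\max_W\|S_W\|_2/V_W^{1/2}$. At a maximizing cell, the first inequality of (4.3) yields $\Theta^2\le C\Theta$. Expanding $\|S\|_2^2$ in the same way and using the second inequality, we get $\|S\|_2^2\le C\Theta\le C$.

The argument for $G_W^+$ is the mirror image. Thus, for every $m$,
$$\int\Big(\sum_{W\text{ good}}\beta_W^{1/2}\mathbf 1_W(t)\mathbf 1_{G_W}(m)\Big)^2dt\le C. \tag{4.4}$$

Fix $t$. Let $N_j^*$ be the number of good cells of class $j$ containing $t$, and let $Q_j(m)$ be their part of the sum in (4.4). The intervals $I(3W)$ are nested, so $Q_j$ is supported in an interval of length $2^{-j}$. Also $\int Q_j\,dm\ge2^{-3j/2}N_j^*/12$. Hence
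$$\int Q_j^2\,dm\ge4^{-j}(N_j^*)^2/144 .$$
Integrating (4.4) over $m\in I(J_0)$ completes the proof of (4.1).

*Step 5: conclusion.* List the cells containing $t\in J$ as $W_1\supset W_2\supset\cdots$. Those of class $j$ have indices at most $M_j=\sum_{i\le j}N_i(t)$. By Young's convolution inequality,
$$\sum_kk\,\beta_{W_k}^2\le\sum_j4^{-j}M_j^2\le4\sum_j4^{-j}N_j(t)^2 .$$
Since $\beta_{W_k}\ge\operatorname{osc}_R(t,|W_k|)$, the theorem follows from (4.1). □

COROLLARY 4.2 *Under the same assumptions, $R_f$ is strictly differentiable at almost every $t$, with*
$$\operatorname{osc}_{R_f}(t,h)=o(h^{1/3})\quad(n=2),\qquad\operatorname{osc}_{R_f}(t,h)=o\big(1/\log(1/h)\big)\quad(n=3).$$
*If $f$ is finite valued, this statement and Theorem 4.1 also hold for $\varphi_f$.*

PROOF Where the inner integral converges, its parts over $[h,2h]$ and over $[h,\sqrt h]$ tend to zero. Monotonicity of the oscillation gives the two rates.

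If $f$ is finite, $\varphi_f$ and $R_f$ are mutually inverse and locally Lipschitz on $(0,\infty)$. Their slopes are reciprocal, so locally $\operatorname{osc}_{\varphi_f}(R_f(t),h)\le C\operatorname{osc}_{R_f}(t,Ch)$. □

## 5. EXAMPLES

In this section $\mathbb R^n$ carries the euclidean norm. Some restriction on the norm is needed, since for a polyhedral norm $R_f$ is a finite maximum of concave functions.

THEOREM 5.1 *Let $n\in\{2,3\}$, and let $\omega:(0,1)\to[0,\infty)$ be nondecreasing. The following are equivalent:*

*(i) $\omega$ satisfies (1.1);*

*(ii) there are $f\in\mathcal F(\mathbb R^n)$ and a set of positive measure at each point $t$ of which $\operatorname{osc}_{R_f}(t,h)\ge\omega(h)$ for all small $h$.*

*In (ii), $f$ can be taken finite valued.*

PROOF Theorem 4.1 shows that (ii) implies (i). Assume (i), and let $d=n-1$. For small $h$, the function
$$\tilde\omega(h)=\sqrt h+4\int_1^2\omega(3hy)\,dy$$
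is continuous and strictly increasing. It satisfies (1.1), and so tends to $0$ with $h$. For $j\ge j_0$, with $j_0\ge2$ large, define $b_j=2^{-j}$ and $\ell_j$ by $\tilde\omega(\ell_j)=b_j$. Then $\ell_j\le b_j^2$.

For $p\ge 1$ we have $\sum_{j:\ell_j\le h}b_j^p\le2\tilde\omega(h)^p$. Inserting this in (1.1) gives
$$\sum_jb_j^{3/2}\ell_j^{-1/2}<\infty\quad(d=1),\qquad\sum_jb_j^2\log^2(1/\ell_j)<\infty\quad(d=2). \tag{5.1}$$

*The profile.* For $j=j_0,j_0+1,\dots$, consider the closed intervals of length $b_j\ell_j$ centered at the points $1+i\ell_j$ and contained in $(1,2)$. Keep those that meet no interval kept earlier, and say that they have *rank* $j$. The total length kept is at most $1/2$.

On a kept interval of rank $j$, let $g$ be $b_j$ times the distance to its ends. Elsewhere let $g=0$. Put
$$R(t)=t+\sqrt t+g(t).$$
Since $g\ge0$ is $\frac14$-Lipschitz and vanishes outside $[1,2]$, we have $3/4\le R'\le R(t)/t$ almost everywhere. So $R$ is a profile.

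Let $t\in(1,2)$ lie in no kept interval. For large $j$, some interval considered at stage $j$ lies within $2\ell_j$ of $t$. It was either kept or met an earlier one. So an end of a kept interval of rank at most $j$ lies within $2\ell_j$ of $t$.

On $[t-3\ell_j,t+3\ell_j]$, the function $g$ thus has a slope $0$ and a slope of absolute value at least $b_j$. The slopes of $t+\sqrt t$ vary there by at most $3\ell_j/2\le b_j/2$. For $3\ell_j\le h<3\ell_{j-1}$ it follows that
$$\operatorname{osc}_R(t,h)\ge b_j/2=\tilde\omega(\ell_{j-1})/4\ge\omega(h).$$

*The directions.* By Proposition 2.3, it remains to satisfy (2.3) on $T=[1,2]$. Put $b(s)=b_j$ on kept intervals of rank $j$, and $b(s)=0$ elsewhere. Then $g(\tau)\ge g(s)-b(s)|\tau-s|$ for all $\tau$. Together with the strong concavity of the square root on $[1,2]$, this gives
$$\sigma(\tau,t)-\sigma(s,\tau)\le b(s)+b(t)-(t-s)/24 .$$
Pairs in the same kept interval impose no condition, because $R$ is concave there. For the other pairs, since $R(s)\ge2$, it suffices that
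$$|u_s-u_t|^2\ge(t-s)\big(2b-(t-s)/24\big),\qquad b=\max(b(s),b(t)).$$
The right side is at most $24b^2$, and is nonpositive when $t-s\ge48b$. So two requirements suffice:

(a) $|u_s-u_t|\ge5b$ if $b(s)\ne b(t)$;

(b) $|u_s-u_t|^2\ge4b_j\ell_j|i-i'|$ if $s,t$ lie in kept intervals of rank $j$ whose indices satisfy $|i-i'|\le96b_j/\ell_j$.

Let $N=4^K$ be the least power of $4$ that is at least $192b_j/\ell_j$. We need points $y_0,\dots,y_{N-1}\in\mathbb R^d$ with $|y_i-y_{i'}|^2\ge|i-i'|$. If $d=1$, take $y_i=i$. If $d=2$, identify the base-four digits $e_k$ of $i$ with the points of $\{0,1\}^2$, and take
$$y_i=\sum_{k<K}(k+2)2^ke_k .$$
Note that $\sum_{k'<k}(k'+2)2^{k'}=k2^k$. If $k$ is the highest place at which the digits differ, then $|y_i-y_{i'}|\ge2^{k+1}$ while $|i-i'|<4^{k+1}$. These points lie in a square of side $K2^K$.

Assign the point $2(b_j\ell_j)^{1/2}y_{i\bmod N}$ to the interval of rank $j$ and index $i$. Reduction modulo $N$ does not decrease differences that are at most $N/2$, so these points have the separation (b).

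Enclose them in a cube, leaving a margin $5b_j$. Its volume is at most a constant times the $j$th term of (5.1). For large $j_0$, all these cubes can be translated into $[0,1/2]^d$ without overlap: round their sides up to powers of two and place them dyadically in decreasing order of size.

Assign the origin to the points outside the kept intervals. The margins give (a). Finally, map to the unit sphere by $y\mapsto(y,\sqrt{1-|y|^2})$, which does not decrease distances. □

In four variables there is room to choose the directions independently of the profile. The Cantor set used for this purpose is in the tradition of Whitney's example [9].

THEOREM 5.2 *Let $n\ge4$ and $\kappa=e^{1/400}$.*

*(a) Every profile agrees on any given interval $[t_0,\kappa t_0]$ with $R_f$ for some $f\in\mathcal F(\mathbb R^n)$.*

*(b) For each $\theta\in(0,1)$ there is $\varepsilon>0$ with the following property. Every positive locally Lipschitz function $R$ on $(0,\infty)$ with $|tR'/R-\theta|\le\varepsilon$ almost everywhere equals $R_f$ for some $f\in\mathcal F(\mathbb R^n)$.*

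PROOF Identify the base-eight digits $e_k$ of $x\in[0,1)$ with the points of $\{\pm\frac12\}^3$, and put $v(x)=\sum_{k\ge1}(2/5)^ke_k$. If the digits of $x$ and $x'$ first differ at place $k$, then $|v(x)-v(x')|\ge\frac13(2/5)^k$ and $|x-x'|\le8^{1-k}$. As $|v|<1$, lifting to the sphere gives unit vectors with
$$|U(x)-U(x')|^2\ge|x-x'|/72 .$$
Let $u_t=U(200\log t \bmod 1)$. For $s<t\le\kappa s$,
$$|u_s-u_t|^2\ge\tfrac{200}{72}\log(t/s)\ge2(t-s)/s .$$
By (2.1) this implies (2.3), which proves (a).

For (b), let $\gamma=(1-\theta)/2$ and $\varepsilon<\min(\theta,\gamma)$. Then $R$ is a profile and $x^{\gamma-1}R(x)$ is nonincreasing. Let $A^-\ge1\ge A^+$ be the means of $(\tau/x)^\gamma$ over $[s,\tau]$ and over $[\tau,t]$. Integration of $R'$ gives
$$\sigma(s,\tau)\ge(\theta-\varepsilon)A^-R(\tau)/\tau,\qquad\sigma(\tau,t)\le(\theta+\varepsilon)A^+R(\tau)/\tau .$$
If $t\ge\kappa s$, one of $\tau/s$ and $t/\tau$ is at least $\sqrt\kappa$. Hence $A^+/A^-\le1-\eta$, with $\eta>0$ depending only on $\theta$. For small $\varepsilon$, the right side of (2.3) is then nonpositive. So (2.3) holds for all pairs. □

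In (b), let $tR'/R$ take each of the values $\theta\pm\varepsilon$ on a set of positive measure in every interval. The resulting $R_f$ is nowhere strictly differentiable.

## 6. APPLICATION TO THE GLOBAL REALIZATION OF PROFILES

Theorem 5.2(a) cannot be extended to all of $(0,\infty)$, even in infinite dimensions. For some other norms, however, every profile occurs.

PROPOSITION 6.1

*(a) If $X$ is $c_0$, or $L^p(0,1)$ with $p=1$ or $7\le p\le\infty$, every profile equals $R_f$ for some $f\in\mathcal F(X)$.*

*(b) There is a piecewise linear profile that is not of this form in any Hilbert space.*

PROOF (a) Each of these spaces contains a sequence of unit vectors with $\|e_i+e_j\|\le1$ for $i\ne j$. In $c_0$ and $L^\infty$, take disjoint supports. In $L^1$, take the Rademacher functions.

For $7\le p<\infty$, normalize independent variables $Z_i$ that equal $1$ with probability $3^{-p}$ and $-1/8$ otherwise. This works because
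$$\mathbb E|Z_i+Z_j|^p\le3^{-p}\big[(2/3)^p+2(7/8)^p+(3/4)^p\big]\le3^{-p}\le\mathbb E|Z_i|^p .$$

By convexity, $\|ae_i+be_j\|\le\max(a,b)$ for $a,b\ge0$. Index the vectors by the positive rationals. For $s<t$ and $\tau=(1-\lambda)s+\lambda t$, both $(1-\lambda)R(s)$ and $\lambda R(t)$ are at most $R(\tau)$. So (2.2) holds, and $R_f=R$ by Proposition 2.3 and continuity.

(b) For large $A$, let $m_0=1$ and $m_i=1/(A+i)$ for $1\le i\le5$. Put
$$t_i=A^i/m_i,\qquad R(t)=\max_{0\le i\le5}\min(A^i,m_it).$$
Suppose that $R=R_f$ in a Hilbert space. Choose nearly farthest points at the six levels $t_i$, and pass to a limit of their Gram matrices. This gives unit vectors $u_0,\dots,u_5\in\mathbb R^6$ such that the points $A^iu_i$ satisfy (2.2).

The function $R$ is constant immediately to the right of $t_i$. Small values of $\lambda$ therefore give $\langle u_i,u_j\rangle\le1/A$ for $i<j$.

Also $R(A+1)=1$. For the pair $t_0,t_j$, this level corresponds to $\lambda=A/(t_j-1)$. As $A\to\infty$, we have $\lambda\to0$ and $\lambda A^j\to1$. Thus $|u_0+u_j|\le1+o(1)$, that is, $\langle u_0,u_j\rangle\le-\frac12+o(1)$. Hence
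$$\tfrac{25}4-o(1)\le|u_1+\dots+u_5|^2\le5+20/A,$$
which is impossible for large $A$. □
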